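# Almost sure strong convergence theorems for equilibrium problems and families of mappings that are quasi-ϕ-asymptotically nonexpansive in the mean

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate common solutions of a monotone equilibrium problem and a fixed point problem for a family of closed mappings, assuming that a solution exists. The quasi-ϕ-asymptotically nonexpansive inequality is required only of a power mean over the family, with known order $s>0$ and known constants. The space is reflexive, strictly convex and smooth, and both it and its dual have the Kadec–Klee property. The family is countable, or jointly measurable on a separable space. We give a sampled projection algorithm whose iterates almost surely approach, in norm, the set of solutions that are ϕ-nearest to a given anchor. This set is a single point for every anchor if $s\ge1$, and for a generic anchor otherwise. Neither asymptotic regularity nor boundedness of the solution set is needed. For $s=0$, the geometric mean, no method based on evaluations of the mappings always finds the nearest solution. For $s=1$ a simpler algorithm converges almost surely to a solution, which is the nearest one with any prescribed probability less than one.

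*Key Words:* Equilibrium problem, Quasi-ϕ-asymptotically nonexpansive mapping, Power mean, Random iteration, Strong convergence.

*Mathematics Subject Classification:* 47H09, 47H10, 47H40, 47J25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for $f:C\times C\to\mathbb R$ asks for a point of
$$EP(f)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
Convex minimization and variational inequalities are special cases [3]. We impose the usual conditions:

(A1) $f(x,x)=0$ for $x\in C$;

(A2) $f(x,y)+f(y,x)\le0$ for $x,y\in C$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ for $x,y,z\in C$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous for $x\in C$.

Suppose that $E$ is smooth, with normalized duality mapping $J$, and put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. A mapping $T:C\to C$ with nonempty fixed point set $F(T)$ is *quasi-ϕ-asymptotically nonexpansive* if there are constants $1\le k_n\to1$ with
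$$\phi(p,T^nx)\le k_n\phi(p,x),\qquad x\in C,\ p\in F(T).\tag{1.1}$$

Extending work of Takahashi and Zembayashi [23], Zhao and He [25] studied a countable family $\{T_i\}$ of closed mappings of this kind in a uniformly convex and uniformly smooth space. They assumed that every $T_i$ is asymptotically regular and that $F=\bigcap_iF(T_i)\cap EP(f)$ is nonempty and bounded. At step $n$ their algorithm computes, for every $i$, a point $u_{n,i}$ from $T_i^nx_n$ and the resolvent of $f$. It then imposes the cuts
$$\phi(z,u_{n,i})\le\phi(z,x_n)+(1-\alpha_{n,i})(k_{n,i}-1)\sup_{p\in F}\phi(p,x_n).$$
They proved strong convergence to the generalized projection of the initial point onto $F$.

Chang, Chan and Lee [4] and Qin, Cho and Wang [20] obtained such theorems in uniformly smooth, strictly convex spaces with the Kadec–Klee property. Further vanishing error terms in (1.1) are allowed in [5, 17] and by Hao [11], who works in reflexive spaces without uniform smoothness. Recently Uba [24] treated countable systems with Bregman distances. In all these results each mapping satisfies an inequality of type (1.1), so that each cut contains $F$.

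Random iterations suggest a weaker hypothesis. Contraction on average is classical [9]. Hermer, Luke and Sturm [12, 13] studied almost sure common fixed points and mappings that are nonexpansive in expectation. In Hilbert spaces, Combettes and Madariaga [6] allow cuts that are valid only in conditional expectation. They obtain weak convergence under demiclosedness-type conditions, and strong convergence under further regularity. Madariaga [18] gave a stochastic Haugazeau method for best approximation. He points out that the usual passage from weak to strong convergence is unavailable when random cuts can exclude solutions.

In this paper the index set carries a probability measure $\mu$, and (1.1) is replaced by
$$\Big(\int_I\phi(p,T_i^nx)^s\,d\mu(i)\Big)^{1/s}\le k_n\phi(p,x),\qquad x\in C,\ p\in F.\tag{1.2}$$
This can hold when no member of the family satisfies (1.1), and it weakens as $s$ decreases. Our standing assumptions, stated in Section 2, are Kadec–Klee geometry, closedness and measurability of the mappings, and $F\ne\emptyset$. Under them we determine the orders $s$ for which a unique nearest solution can always be found.

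Theorem 3.1 finds it almost surely for every $s>0$, and for more general means, without asymptotic regularity or boundedness of $F$. Theorem 3.2 gives a cheaper algorithm for $s=1$, which converges almost surely to a solution and selects the nearest one with probability at least $1-\delta$. Theorem 3.3 shows that for $s=0$ no method based on evaluations succeeds, even for two continuous mappings of an interval. The algorithms use $s$ and $\{k_n\}$, but access $\mu$ only through samples. Their subproblems are convex for $s=1$ and may be nonconvex otherwise.

We build on the shrinking projection method [22], its analysis through limits of sets [15], and sample average approximation [21]. The main difficulty is that sampled cuts may remove solutions and must be revised, so the sets are no longer nested. We overcome it by testing the older half of the iterates with the newer half of the samples.

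## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. A space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. A mapping is *closed* if its graph is norm closed. The following assumptions are in force throughout.

(H1) $E$ is reflexive, strictly convex and smooth, and $E$ and $E^*$ have the Kadec–Klee property. The set $C\subset E$ is nonempty, closed and convex, and $f$ satisfies (A1)–(A4).

(H2) $(I,\Sigma,\mu)$ is a probability space and each $T_i:C\to C$ is closed. Either $I$ is countable and $\Sigma=2^I$, or $E$ is separable and $(i,x)\mapsto T_ix$ is jointly measurable.

(H3) $F=\{p\in EP(f):T_ip=p\text{ for }\mu\text{-almost every }i\}$ is nonempty.

Every uniformly convex and uniformly smooth space has the properties in (H1). Recall that $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$. If $D$ is nonempty, closed and convex, then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Dx$ on $D$, the generalized projection [1].

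We use the following definitions.

(1) $M(x_0)$ is the set of minimizers of $\phi(\cdot,x_0)$ on $F$. Its elements are the *nearest solutions* to the anchor $x_0\in E$.

(2) A *gauge* is a continuous, strictly increasing function $\Phi:[0,\infty)\to[0,\infty)$.

(3) Let $S_{n,i}:C\to C$ be mappings, jointly measurable in $(i,x)$ in the second case of (H2). For $x\in C$, the probability measure $\nu_{n,x}$ on $C$ is given by
$$\int g\,d\nu_{n,x}=\frac12\int_I\big[g(S_{n,i}x)+g(T_iS_{n,i}x)\big]\,d\mu(i).$$

(4) The family $\{T_i\}$ is *quasi-ϕ-asymptotically nonexpansive in the $\Phi$-mean* if there are such mappings $S_{n,i}$, and continuous nondecreasing functions $\Phi_n:[0,\infty)\to[0,\infty)$ converging pointwise to the gauge $\Phi$, with
$$\int\Phi(\phi(p,y))\,d\nu_{n,x}(y)\le\Phi_n(\phi(p,x)),\qquad n\ge1,\ x\in C,\ p\in F.\tag{2.1}$$

**Remark 2.1** For $s>0$, (1.2) gives (2.1) with
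$$S_{n,i}=T_i^n,\qquad\Phi(t)=t^s,\qquad\Phi_n(t)=\tfrac12(k_n^s+k_{n+1}^s)t^s.\tag{2.2}$$
Error terms as in [5, 11, 17], when common to the family, correspond to $\Phi(t)=t$ and $\Phi_n(t)=t+a_ng(t)+c_n$. Here $g$ is a gauge and $a_n,c_n\ge0$ tend to $0$.

**Example 2.2** Let $f=0$.

(a) In $\mathbb R^2$ put $e_\theta=(\cos\theta,\sin\theta)$, and let $\theta$ be uniform on $[0,2\pi)$. Take $c>1$ and $\beta$ with $\cos\beta=1/c$, and set $T_\theta x=-c\langle x,e_\theta\rangle e_{\theta+\beta}$. Then $T_\theta^2=-T_\theta$, $F(T_\theta)=\{0\}$ and $\|T_\theta^nx\|=c|\langle x,e_\theta\rangle|$. So no $T_\theta$ satisfies (1.1), and none is asymptotically regular. For $c=\sqrt2$, (1.2) holds with $s=1$ and $k_n=1$. For $c=\pi/2$, it holds with $s=1/2$ and $k_n=1$, but fails with $s=1$.

(b) On $C=[0,1]$ give equal weights to $T_1x=x^2$ and $T_2x=2x-x^2$. Then (2.1) holds with $S_{n,i}$ the identity and $\Phi_n(t)=\Phi(t)=\sqrt t$. Here $F=\{0,1\}$ is not convex.

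The next two lemmas are essentially known. We include short proofs under (H1).

**Lemma 2.3** *$J$ is a norm homeomorphism of $E$ onto $E^*$. If $\phi(w,y_n)\to0$, then $y_n\to w$.*

*Proof.* Both $J$ and $J^{-1}$ preserve norms and are norm-to-weak continuous. The Kadec–Klee properties make them norm continuous. If $\phi(w,y_n)\to0$, then $\|Jy_n\|\to\|w\|$ and $\langle w,Jy_n\rangle\to\|w\|^2$. Every weak cluster point of $\{Jy_n\}$ therefore equals $Jw$. Hence $Jy_n\to Jw$ and $y_n\to w$. □

For $r>0$ and $x\in E$ there is, by [3, 23], a point $u\in C$ such that
$$f(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0,\qquad y\in C.\tag{2.3}$$

**Lemma 2.4** (cf. [23]) *The set $EP(f)$ is closed and convex, and the following hold.*

(1) *The solution $u=\operatorname{Res}_rx$ of (2.3) is unique and continuous in $x$, and $\phi(p,u)\le\phi(p,x)$ for $p\in EP(f)$.*

(2) *If $v_n\to w\in C$, $r_n\ge a>0$ and $\phi(w,\operatorname{Res}_{r_n}v_n)\le\phi(w,v_n)$, then $w\in EP(f)$.*

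*Proof.* Suppose that $f(y,w)\le0$ for all $y\in C$, and put $y_t=ty+(1-t)w$. Then $0=f(y_t,y_t)\le tf(y_t,y)$, so $w\in EP(f)$ by (A3). Together with (A2) this gives
$$EP(f)=\{w\in C:f(y,w)\le0\text{ for all }y\in C\},\tag{2.4}$$
which is closed and convex by (A4).

(1) Taking $y=p$ in (2.3) gives $\langle p-u,Ju-Jx\rangle\ge0$. Hence
$$\phi(p,x)=\phi(p,u)+\phi(u,x)+2\langle p-u,Ju-Jx\rangle\ge\phi(p,u).$$
If $u'$ solves (2.3) for $x'$, adding the two inequalities and using (A2) yields
$$\phi(u,u')+\phi(u',u)\le2\langle u-u',Jx-Jx'\rangle.$$
This proves uniqueness. As $x'\to x$, the point $u'$ stays bounded because $\phi(p,u')\le\phi(p,x')$. So $u'\to u$ by Lemma 2.3.

(2) By Lemma 2.3, $u_n=\operatorname{Res}_{r_n}v_n\to w$. Thus
$$f(y,u_n)\le a^{-1}\|y-u_n\|\,\|Ju_n-Jv_n\|\to0.$$
Now use (A4) and (2.4). □

**Lemma 2.5** *Let $w\in C$, and let $G:C\to[0,\infty)$ be continuous and such that $G(y_n)\to0$ implies $y_n\to w$. If $\liminf_n\int G\,d\nu_{n,v_n}=0$ for some $\{v_n\}\subset C$, then $T_iw=w$ for almost every $i$.*

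*Proof.* Along a subsequence, $G(S_{n,i}v_n)+G(T_iS_{n,i}v_n)$ tends to zero in $L^1(\mu)$ and almost everywhere. For almost every $i$ we then have $S_{n,i}v_n\to w$ and $T_iS_{n,i}v_n\to w$. Closedness gives $T_iw=w$. □

**Lemma 2.6** *Assume (2.1). Then $F$ is closed, and the following hold.*

(1) *$F$ is convex if $\Phi(t)=t$, or if $E$ is a Hilbert space and $\Phi(t)=t^s$ with $s>1/2$.*

(2) *$M(x_0)$ has at most one point for all $x_0$ in a dense $G_\delta$ subset of $E$.*

*Proof.* The sets $EP(f)$ and $F(T_i)$ are closed, and a sequence in $F$ involves only countably many exceptional null sets. So $F$ is closed.

(1) Let $w=(1-\lambda)p+\lambda q$ with distinct $p,q\in F$ and $0<\lambda<1$. Then $w\in EP(f)$. We apply Lemma 2.5 with $v_n=w$. If $\Phi(t)=t$, take
$$G(y)=\phi(w,y)=(1-\lambda)[\phi(p,y)-\phi(p,w)]+\lambda[\phi(q,y)-\phi(q,w)].$$
In the Hilbert case put $\alpha=\|w-p\|$, $\beta=\|w-q\|$ and
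$$G(y)=\alpha^{1-2s}\|y-p\|^{2s}+\beta^{1-2s}\|y-q\|^{2s}-\alpha-\beta.$$
The function $g_\alpha(t)=\alpha^{1-2s}t^{2s}-\alpha-2s(t-\alpha)$ is strictly convex and nonnegative, and vanishes only at $\alpha$. We have
$$G(y)=g_\alpha(\|y-p\|)+g_\beta(\|y-q\|)+2s\big(\|y-p\|+\|y-q\|-\|p-q\|\big)\ge0.$$
If $G(y_n)\to0$, then $\|y_n-p\|\to\alpha$ and $\|y_n-q\|\to\beta$. The identity for $\phi(w,y)$ above then gives $y_n\to w$. In both cases (2.1) implies $\int G\,d\nu_{n,w}\to0$, so $w\in F$.

(2) Following Asplund [2], consider $h(x^*)=\sup_{p\in F}(2\langle p,x^*\rangle-\|p\|^2)\le\|x^*\|^2$. A continuous convex function on a reflexive space is Fréchet differentiable on a dense $G_\delta$ set [19], and $h$ is such a function. If $p\in M(x_0)$, then $2p\in\partial h(Jx_0)$. Since $J$ is a homeomorphism, (2) follows. □

**Lemma 2.7** (martingale form of Hoeffding's inequality [14]) *Let $X_j\in[0,b]$ be adapted to a filtration $\{\mathcal F_j\}$, and put $Z_N=\sum_{j\le N}(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])$. Then*
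$$\mathbb P(Z_N>\lambda)\le\exp\big(-2\lambda^2/(Nb^2)\big),\qquad\lambda>0.$$
*The same bound holds for $-Z_N$. In particular, $Z_N/N\to0$ almost surely.*

**Lemma 2.8** (Varadarajan, Skorokhod; see [10, Chapter 11]) *Let $\nu$ be a Borel probability measure on a separable metric space.*

(1) *The empirical measures of an independent sequence with law $\nu$ converge weakly to $\nu$ almost surely.*

(2) *If probability measures $\nu_n$ converge weakly to $\nu$, there are random variables $Y_n,Y$ with laws $\nu_n,\nu$ such that $Y_n\to Y$ almost surely.*

The function $\phi(\cdot,y)$ need not be weakly continuous, so we use the familiar device of treating $\|z\|^2$ as a separate variable. For $\zeta=(z,t)\in C\times\mathbb R$ with $t\ge\|z\|^2$, put
$$\psi(\zeta,y)=t-2\langle z,Jy\rangle+\|y\|^2=\phi(z,y)+t-\|z\|^2.\tag{2.5}$$
This is affine and weakly continuous in $\zeta$, and lies between $(\sqrt t-\|y\|)^2$ and $(\sqrt t+\|y\|)^2$. For $\hat p=(p,\|p\|^2)$ we have $\psi(\hat p,y)=\phi(p,y)$.

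Fix an anchor $x_0\in E$. For a positive integer $R$ let
$$K_R=\{\zeta=(z,t):z\in C,\ t\ge\|z\|^2,\ \psi(\zeta,x_0)\le R\},\qquad b_R=4(\sqrt R+\|x_0\|)^2.$$
The set $K_R$ is closed and convex, and $4t\le b_R$ on it. So it is weakly sequentially compact. Finally, define
$$\Psi(\zeta,y)=\Phi(\psi(\zeta,y)),\qquad
\Psi_n(\zeta,y)=\begin{cases}\Psi(\zeta,y)&\text{if }\Phi(4\|y\|^2)\le n^{1/5},\\0&\text{otherwise.}\end{cases}$$
Since $\psi(\zeta,y)\le\max\{4t,4\|y\|^2\}$, we have
$$0\le\Psi_n\le\Psi,\qquad\Psi_n(\zeta,y)\le\max\{\Phi(b_R),n^{1/5}\}\quad\text{for }\zeta\in K_R.\tag{2.6}$$

**Lemma 2.9** *Let $E$ be separable and $(\Omega,\mathcal G)$ a measurable space. For $k\ge1$, let $g_k:\Omega\times K_R\to\mathbb R$ be measurable in the first variable and weakly continuous in the second. Put*
$$D(\omega)=\{\zeta\in K_R:g_k(\omega,\zeta)\le0\text{ for all }k\}.$$
*Then $\{D\neq\emptyset\}\in\mathcal G$, and on this set a minimizer of $(z,t)\mapsto\phi(z,x_0)$ over $D(\omega)$ can be chosen measurably.*

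*Proof.* In the weak topology $K_R$ is compact and metrizable, and it has the same Borel sets as in the norm topology. For weakly closed $A\subset K_R$, compactness gives
$$\{D\cap A\ne\emptyset\}=\bigcap_N\Big\{\inf_{\zeta\in A}\max_{k\le N}g_k(\cdot,\zeta)\le0\Big\}.$$
This set is measurable, since the infima can be taken over a countable dense subset of $A$. The objective has weakly closed sublevel sets, so its minimum $v_A$ over $D\cap A$ is measurable. The compact set of minimizers over $D$ meets $A$ exactly when $v_A=v_{K_R}<\infty$. It is therefore a measurable multifunction with closed values in a compact metric space, and has a measurable selection by [16]. □

## 3. Strong convergence theorems

Let $\xi_1,\xi_2,\dots$ be independent indices with law $\mu$. Put $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$, with $\mathcal F_0$ trivial. Our first algorithm draws one new index at each step and works for every gauge.

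**Theorem 3.1** *Assume (H1)–(H3) and (2.1), and let $r_n\ge a>0$. Put $m_n=\lceil n/2\rceil$ and $N_n=n-m_n+1$. Define $\{x_n\}$ by*
$$\begin{cases}
x_0\in E,\quad x_1\in C,\\
u_n=\operatorname{Res}_{r_n}x_n,\\
y_{j,l}=S_{j,\xi_l}x_j,\quad y'_{j,l}=T_{\xi_l}y_{j,l}\qquad(1\le j\le m_n\le l\le n),\\
A_{n,j}(\zeta)=\frac1{2N_n}\sum_{l=m_n}^n\big[\Psi_n(\zeta,y_{j,l})+\Psi_n(\zeta,y'_{j,l})\big],\\
D_n(R)=\{\zeta\in K_R:\psi(\zeta,u_j)\le\psi(\zeta,x_j)\text{ and}\\
\qquad\qquad\quad A_{n,j}(\zeta)\le\Phi_j(\psi(\zeta,x_j))+n^{-1/5}\text{ for }1\le j\le m_n\},\\
R_n=\min\{R\in\{1,\dots,n\}:D_n(R)\ne\emptyset\},\\
C_{n+1}=\{z:(z,t)\in D_n(R_n)\text{ for some }t\},\\
x_{n+1}\in\operatorname{argmin}\{\phi(z,x_0):z\in C_{n+1}\}.
\end{cases}\tag{3.1}$$
*The minimizer is chosen as a measurable function of $\xi_1,\dots,\xi_n$. If $R_n$ does not exist, put $x_{n+1}=x_n$.*

*Then $M(x_0)\ne\emptyset$, and almost surely every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point of $M(x_0)$. In particular, $\operatorname{dist}(x_n,M(x_0))\to0$ almost surely.*

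*If the nearest solution is unique, $\{x_n\}$ converges strongly to it almost surely. Uniqueness holds for all $x_0$ in a dense $G_\delta$ subset of $E$, and for every $x_0$ in the two cases of Lemma 2.6(1).*

*Proof.* The proof has eight steps. Write $\nu_j=\nu_{j,x_j}$. We compare $D_n(R)$ with the following sets, which the algorithm never computes:
$$Q_m(R)=\Big\{\zeta\in K_R:\psi(\zeta,u_j)\le\psi(\zeta,x_j),\ \int\Psi(\zeta,y)\,d\nu_j(y)\le\Phi_j(\psi(\zeta,x_j))\ \ (1\le j\le m)\Big\}.$$
Put $Q(R)=\bigcap_mQ_m(R)$.

**Step 1.** The algorithm is well defined.

The constraints defining $D_n(R)$ are weakly continuous. The integral constraints in $Q_m(R)$ are equivalent to
$$\int\min\{k,\Psi(\zeta,y)\}\,d\nu_j(y)\le\Phi_j(\psi(\zeta,x_j)),\qquad k\ge1.$$
Both sides are weakly sequentially continuous in $\zeta$, by dominated convergence. Thus $D_n(R)$ and $Q_m(R)$ are weakly sequentially compact. The weakly lower semicontinuous function $\phi(z,x_0)$ attains its minimum on each of them that is nonempty.

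If $I$ is countable, every function of finitely many $\xi_l$ is measurable. In the separable case we use Lemmas 2.4(1) and 2.9. By induction, $x_{n+1}$ can be chosen $\mathcal F_n$-measurable. Likewise, the event $\{Q_m(R)\ne\emptyset\}$ belongs to $\mathcal F_{m-1}$, and on it there is an $\mathcal F_{m-1}$-measurable minimizer $\zeta^*_{m,R}$ of $\phi(z,x_0)$ over $Q_m(R)$.

**Step 2.** If $p\in F$ and $\phi(p,x_0)\le R$, then $\hat p\in Q(R)$.

This follows from (2.1) and Lemma 2.4(1). In particular, there is a least positive integer $R^*$ with $Q(R^*)\ne\emptyset$. It may depend on the sample path.

**Step 3.** Almost surely, for every $R$ and all sufficiently large $n$,
$$Q_{m_n}(R)\ne\emptyset\quad\Longrightarrow\quad\zeta^*_{m_n,R}\in D_n(R).\tag{3.2}$$

Fix $R$ and $n$ with $n^{1/5}\ge\Phi(b_R)$, and write $m=m_n$. Condition on $\mathcal F_{m-1}$ and suppose that $Q_m(R)\neq\emptyset$. Then $x_1,\dots,x_m$ and $\zeta^*=\zeta^*_{m,R}$ are fixed, while $\xi_m,\dots,\xi_n$ remain independent with law $\mu$.

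The point $\zeta^*$ satisfies the constraints involving $u_j$. For $j\le m$, (2.6) shows that $A_{n,j}(\zeta^*)$ is an average of $N_n\ge n/2$ independent variables with values in $[0,n^{1/5}]$. Their mean is at most $\Phi_j(\psi(\zeta^*,x_j))$. By Lemma 2.7, the $j$-th sampled constraint fails at $\zeta^*$ with conditional probability at most
$$\exp(-2N_nn^{-4/5})\le\exp(-n^{1/5}).$$
So (3.2) fails with probability at most $n\exp(-n^{1/5})$. These bounds are summable. The Borel–Cantelli lemma, applied for each $R$, proves the claim.

**Step 4.** Almost surely, the following holds for every $R$: if $\zeta_n\in D_n(R)$ and $\zeta_n\rightharpoonup\zeta$ along a subsequence, then $\zeta\in Q(R)$.

Fix $j$, and define $y_{j,l},y'_{j,l}$ for all $l\ge j$ by the formulas in (3.1). Conditionally on $\mathcal F_{j-1}$, these pairs are independent and identically distributed, with values in a separable set. By Lemma 2.8(1), almost surely
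$$\sum_{l=j}^n\tfrac12\big[g(y_{j,l})+g(y'_{j,l})\big]=n\int g\,d\nu_j+o(n)$$
for every bounded continuous $g$. Subtract the same relation with $m_n-1$ in place of $n$, and use $N_n\ge n/2$. It follows that
$$\tilde\nu_{n,j}=\frac1{2N_n}\sum_{l=m_n}^n\big(\delta_{y_{j,l}}+\delta_{y'_{j,l}}\big)$$
converges weakly to $\nu_j$. Fix a sample path on which this holds for every $j$.

Let $\zeta_n\rightharpoonup\zeta$ be as in the claim, with all limits taken along the subsequence. Then $\zeta\in K_R$, and $\psi(\zeta,u_j)\le\psi(\zeta,x_j)$ for every $j$. For fixed $j$, Lemma 2.8(2) provides, on an auxiliary probability space, variables $Y_n\to Y$ with laws $\tilde\nu_{n,j}$ and $\nu_j$.

At almost every point of that space, $JY_n\to JY$ in norm, so $\psi(\zeta_n,Y_n)\to\psi(\zeta,Y)$. Also $\Phi(4\|Y_n\|^2)\le n^{1/5}$ eventually. Hence $\Psi_n(\zeta_n,Y_n)\to\Psi(\zeta,Y)$. Fatou's lemma gives
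$$\int\Psi(\zeta,y)\,d\nu_j(y)\le\liminf_nA_{n,j}(\zeta_n)\le\Phi_j(\psi(\zeta,x_j)).$$
Thus $\zeta\in Q(R)$.

From now on, fix a sample path on which Steps 3 and 4 hold.

**Step 5.** For all large $n$ we have $R_n=R^*$ and
$$\phi(x_{n+1},x_0)\le d:=\inf\{\phi(z,x_0):(z,t)\in Q(R^*)\}.\tag{3.3}$$

Let $R<R^*$. If $D_n(R)$ were nonempty infinitely often, weak compactness and Step 4 would give a point of $Q(R)$. So $D_n(R)$ is eventually empty. By Step 3, $D_n(R^*)$ contains $\zeta^*_{m_n,R^*}$ for large $n$. Hence $R_n=R^*$ eventually. The point $\zeta^*_{m_n,R^*}$ minimizes $\phi(z,x_0)$ over a set containing $Q(R^*)$, which proves (3.3).

**Step 6.** Every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a point $w$ such that $\phi(w,x_0)=d$ and $(w,t)\in Q(R^*)$ for some $t$.

For large $n$ choose $t_n$ with $(x_{n+1},t_n)\in D_n(R^*)$. Passing to a further subsequence, assume that $(x_{n+1},t_n)\rightharpoonup\zeta=(w,t)$. By Step 4, $\zeta\in Q(R^*)$. Therefore
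$$d\le\phi(w,x_0)\le\liminf\phi(x_{n+1},x_0)\le\limsup\phi(x_{n+1},x_0)\le d.$$
It follows that $\|x_{n+1}\|\to\|w\|$. The Kadec–Klee property gives $x_{n+1}\to w$ along this subsequence.

**Step 7.** $w\in F$.

Let $j\to\infty$ through indices with $x_j\to w$, and put $\sigma=t-\|w\|^2\ge0$. Since $\zeta\in Q(R^*)$, (2.5) gives $\phi(w,u_j)\le\phi(w,x_j)$. Thus $w\in EP(f)$ by Lemma 2.4(2).

Put $G(y)=\Phi(\sigma+\phi(w,y))-\Phi(\sigma)\ge0$. By the strict monotonicity of $\Phi$ and Lemma 2.3, $G(y_n)\to0$ implies $y_n\to w$. For $\varepsilon>0$ and large $j$ in our subsequence,
$$\int G\,d\nu_j\le\Phi_j(\sigma+\phi(w,x_j))-\Phi(\sigma)\le\Phi_j(\sigma+\varepsilon)-\Phi(\sigma).$$
Letting $j\to\infty$ and then $\varepsilon\downarrow0$, we get $\liminf_j\int G\,d\nu_j=0$. By Lemma 2.5, $T_iw=w$ for almost every $i$.

**Step 8.** $w\in M(x_0)$.

Let $p\in F$. If $\phi(p,x_0)\le R^*$, then $\hat p\in Q(R^*)$ by Step 2, so $\phi(w,x_0)=d\le\phi(p,x_0)$. Otherwise
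$$\phi(w,x_0)\le\psi(\zeta,x_0)\le R^*<\phi(p,x_0).$$
Hence $w\in M(x_0)$. The statements on uniqueness follow from Lemma 2.6. □

For the arithmetic mean, old iterates need not be tested again. The next algorithm evaluates one pair of points and adds two affine constraints at each step. Its tolerances form a confidence sequence in the spirit of Darling and Robbins [7].

**Theorem 3.2** *Assume (H1)–(H3), and let (2.1) hold with $\Phi(t)=t$ and $\Phi_n(t)=k_nt+c_n$, where $1\le k_n\to1$ and $0\le c_n\to0$. Let $r_n\ge a>0$ and $0<\delta<1$, and put*
$$\beta_n=n^{7/10}\Big(\frac12\log\frac{n(n+1)}{\delta}\Big)^{1/2}.$$
*Define $\{x_n\}$ by*
$$\begin{cases}
x_0\in E,\quad x_1\in C,\quad B_0=0,\quad D_0(R)=K_R,\\
u_n=\operatorname{Res}_{r_n}x_n,\quad y_n=S_{n,\xi_n}x_n,\quad y_n'=T_{\xi_n}y_n,\\
B_n(\zeta)=B_{n-1}(\zeta)+\frac12\big[\Psi_n(\zeta,y_n)+\Psi_n(\zeta,y_n')\big]-\Phi_n(\psi(\zeta,x_n)),\\
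D_n(R)=\{\zeta\in D_{n-1}(R):\psi(\zeta,u_n)\le\psi(\zeta,x_n),\ B_n(\zeta)\le b_R\beta_n\},\\
R_n=\min\{R\in\{1,2,\dots\}:D_n(R)\neq\emptyset\},\\
C_{n+1}=\{z:(z,t)\in D_n(R_n)\text{ for some }t\},\\
x_{n+1}=\Pi_{C_{n+1}}x_0.
\end{cases}\tag{3.4}$$
*Then $\{x_n\}$ converges strongly to a point of $F$ almost surely. The limit is $\Pi_Fx_0$ with probability at least $1-\delta$.*

*Proof.* By Lemma 2.6, $p=\Pi_Fx_0$ exists. Let $\rho$ be the least positive integer with $\phi(p,x_0)\le\rho$, and write $\nu_j=\nu_{j,x_j}$.

(1) The algorithm is well defined.

Each $B_n$ is continuous and affine, so $D_n(R)$ is convex and weakly compact. Since $b_R\to\infty$, for fixed $n$ we have $\hat p\in D_n(R)$ when $R$ is large. Thus $R_n$ exists, and $C_{n+1}$ is nonempty, closed and convex. Measurability follows as in Step 1 above.

(2) Almost surely, $\{R_n\}$ is eventually constant.

For $j\le n$, the variable $\frac12[\Psi_j(\hat p,y_j)+\Psi_j(\hat p,y_j')]$ lies in $[0,b_\rho n^{1/5}]$. Its conditional mean given $\mathcal F_{j-1}$ is at most $\Phi_j(\phi(p,x_j))$. By Lemma 2.7,
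$$\mathbb P\big(B_n(\hat p)>b_\rho\beta_n\big)\le\exp(-2\beta_n^2n^{-7/5})=\frac{\delta}{n(n+1)}.\tag{3.5}$$
Almost surely only finitely many of these events occur. Hence there is a random $R$ with $\hat p\in D_n(R)$ for all $n$. The sequence $\{R_n\}$ is nondecreasing, so it is eventually equal to some $R^*$.

(3) $\{x_n\}$ converges strongly.

The set $D=\bigcap_nD_n(R^*)$ is nonempty, convex and weakly compact. Let $w$ be the unique minimizer of $\phi(\cdot,x_0)$ over the image of $D$ in $E$, and choose $\zeta=(w,t)\in D$. For large $n$ we have $\phi(x_{n+1},x_0)\le\phi(w,x_0)$. Weak cluster points of a sequence $\zeta_n\in D_n(R^*)$ lie in $D$. The argument of Step 6 therefore gives $x_n\to w$.

(4) $w\in F$ almost surely.

Lemma 2.4(2) gives $w\in EP(f)$. Let $\theta_j$ be the indicator of the event $4\max\{\|y_j\|^2,\|y_j'\|^2\}>j^{1/5}$. Since $\|y\|^2\le2\|p\|^2+2\phi(p,y)$ and $\{x_j\}$ is bounded, (2.1) shows that $\int\|y\|^2d\nu_j$ is bounded in $j$. Thus
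$$\mathbb E[\theta_j\mid\mathcal F_{j-1}]\le8j^{-1/5}\int\|y\|^2\,d\nu_j(y)\to0.$$
By Lemma 2.7, $n^{-1}\sum_{j\le n}\theta_j\to0$ almost surely.

Put $\sigma=t-\|w\|^2$. We have $\Phi_j(\psi(\zeta,x_j))\to\sigma$ and $B_n(\zeta)\le b_{R^*}\beta_n=o(n)$. Therefore
$$\limsup_n\frac1n\sum_{j\le n}(1-\theta_j)\Big(\sigma+\frac{\phi(w,y_j)+\phi(w,y_j')}2\Big)\le\sigma.$$
Consequently, for each $\gamma>0$, the indices $j$ with $\phi(w,y_j)+\phi(w,y'_j)>\gamma$ have density zero. By Lemma 2.3 and $x_j\to w$, the adapted variables
$$e_j=\tfrac12\big[\min\{1,\|y_j-x_j\|\}+\min\{1,\|y_j'-x_j\|\}\big]$$
have Cesàro means tending to zero. By Lemma 2.7, the same is almost surely true of their conditional means $\int\min\{1,\|y-x_j\|\}\,d\nu_j(y)$. Since $x_j\to w$, Lemma 2.5 applies with $G(y)=\min\{1,\|y-w\|\}$. So $w\in F$.

(5) $w=p$ with probability at least $1-\delta$.

By (3.5), with probability at least $1-\delta$ we have $B_n(\hat p)\le b_\rho\beta_n$ for all $n$. By (4), $\phi(p,x_0)\le\phi(w,x_0)\le R^*$, so $\rho\le R^*$. On the event just described, it follows that $\hat p\in D$. Then $\phi(w,x_0)\le\phi(p,x_0)$, and $w=p$. □

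As $s\downarrow0$, the power mean of two numbers tends to their geometric mean. We now show that at this endpoint no algorithm can replace (3.1).

Consider two mappings $T_1,T_2$ of $[0,1]$. A *method* chooses query points $q$ one after another and receives the exact values $(T_1q,T_2q)$. It produces outputs $x_1,x_2,\dots$, each after finitely many queries. All its decisions are measurable functions of a random seed and of the answers received so far. Powers can be computed by repeated queries, so (3.1) with the data (2.2) is a method in this sense. The alternating construction below resembles arguments on the impossibility of consistent hypothesis tests; compare [8].

**Theorem 3.3** *Let $E=\mathbb R$, $C=[0,1]$, $f=0$ and $x_0=1$. Consider the pairs of continuous mappings $T_1,T_2:C\to C$ that have a unique nearest common fixed point and satisfy*
$$\big(\phi(p,T_1^nx)\,\phi(p,T_2^nx)\big)^{1/2}\le\phi(p,x),\qquad n\ge1,\ x\in C,\ p\in F(T_1)\cap F(T_2).\tag{3.6}$$
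*No method converges in probability to the nearest common fixed point for all such pairs.*

*Proof.* Suppose that some method does.

(1) There is a point that the method does not query.

Let $\mathcal L$ be the countable set of affine functions with rational coefficients. Fix $k\ge0$ and pairs $(\ell_j,\ell'_j)\in\mathcal L^2$ for $j\le k$. If the $j$-th query $q_j$ is answered by $(\ell_j(q_j),\ell_j'(q_j))$ for each $j\le k$, then the next query, where defined, is a measurable function of the seed. This gives countably many random variables, each with countably many atoms. Choose $w\in(1/2,1)$ that is not an atom of any of them.

Call $g:[0,1]\to\mathbb R$ *tame* if it is continuous and, for each $x\ne w$, $g(x)=\ell(x)$ for some $\ell\in\mathcal L$. For a tame pair the method almost surely never queries $w$. Indeed, the first query equal to $w$ would be the value of one of the variables above.

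(2) We construct tame pairs satisfying (3.6).

Maxima and minima of two tame functions are tame. Suppose that $g_-,g_+$ are continuous, agree at $w$, and satisfy $g_-<g_+$ elsewhere. Then some tame function lies between them. To see this, divide $[0,1]\setminus\{w\}$ into intervals with rational endpoints accumulating only at $w$. Take them so short that $\sup g_-<\inf g_+$ on the union of the intervals meeting at any endpoint. At that endpoint choose a rational value between these two bounds, and interpolate linearly.

In this way choose a tame $g$ with $w-(x-w)^2/w\le g(x)\le w$, and put $Ax=\min\{g(x),2x\}$. The lower bound equals $2x-x^2/w$, which lies in $[0,2x]$. Hence
$$A0=0,\qquad0\le Ax\le w,\qquad|Ax-w|\le\frac{(x-w)^2}w\le|x-w|.$$
The last inequality is strict unless $x\in\{0,w\}$, so $F(A)=\{0,w\}$.

Let $\mathcal U$ be the set of tame $U$ with $0\le Ux\le(w-2|x-w|)^+$. Every $U\in\mathcal U$ satisfies $Ux\le\min\{x,w,x^2/w\}$. Thus, for all $n\ge1$,
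$$A^nx\cdot U^nx\le w\cdot\frac{x^2}w,\qquad|A^nx-w|\,|U^nx-w|\le\frac{(x-w)^2}w\cdot w.$$
So $(A,U)$ satisfies (3.6). Its nearest common fixed point is $w$ if $Uw=w$, and $0$ otherwise.

For $L\ge2$, let $V_L$ be the positive part of a tame function lying between $w-(L+1)|x-w|$ and $w-L|x-w|$. Then $V_L\in\mathcal U$, $V_Lw=w$, and $V_Lx=0$ when $|x-w|\ge w/L$.

(3) The outputs oscillate for one of these pairs.

We construct $U_k\in\mathcal U$ with $U_kw=w$ for odd $k$ and $U_kw<w$ for even $k$. Start with $U_1=V_2$, $n_0=0$ and $\varepsilon_0=1$.

Given $U_k$, run the method on $(A,U_k)$. Choose $n_k>n_{k-1}$ such that, with probability greater than $9/10$,
$$x_{n_k}>\tfrac13\ \text{ if $k$ is odd},\qquad x_{n_k}<\tfrac16\ \text{ if $k$ is even}.\tag{3.7}$$
By (1), there is $0<\varepsilon_k<\min\{\varepsilon_{k-1},2^{-k}\}$ such that, with probability greater than $9/10$, no query preceding $x_{n_k}$ lies in $W_k=(w-\varepsilon_k,w+\varepsilon_k)$.

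If $k$ is odd, put $U_{k+1}=\min\{U_k,c\}$ with a rational $c\in(w-\varepsilon_k,w)$. If $k$ is even, then $U_kw>w-\varepsilon_{k-1}$. Choose $L\ge2$ so large that $w/L<\varepsilon_k$ and $U_kx>w-\varepsilon_{k-1}$ whenever $|x-w|\le w/L$. Then put $U_{k+1}=\max\{U_k,V_L\}$.

In both cases $U_{k+1}=U_k$ outside $W_k$, and $\sup|U_{k+1}-U_k|\le\varepsilon_{k-1}$. So $U_k$ converges uniformly to a continuous $U$ that agrees with $U_k$ outside $W_k$. In particular, $U\in\mathcal U$.

With the same seed, the runs on $(A,U)$ and $(A,U_k)$ give the same $x_{n_k}$ with probability greater than $9/10$. For $(A,U)$, therefore, (3.7) holds with probability greater than $4/5$ for every $k$. This contradicts convergence in probability. □

We close with two consequences of Theorem 3.1.

**Corollary 3.4** *Assume (H1)–(H3), and let (1.2) hold with $s>0$ and $1\le k_n\to1$. Generate $\{x_n\}$ by (3.1) with the data (2.2) and $r_n\ge a>0$. If the nearest solution is unique, $\{x_n\}$ converges strongly to it almost surely. If $s\ge1$, or if $E$ is a Hilbert space and $s>1/2$, then $F$ is closed and convex, and $x_n\to\Pi_Fx_0$ almost surely for every $x_0$.*

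*Proof.* Apply Theorem 3.1 and Lemma 2.6. For $s\ge1$, Jensen's inequality gives (1.2) with order $1$, so $F$ is convex. □

**Corollary 3.5** *Assume (H1). Let $\{T_i\}_{i\in I}$ be a countable family of closed quasi-ϕ-asymptotically nonexpansive mappings of $C$, with constants $k_{n,i}\to1$ for each $i$. Suppose that $F=\bigcap_iF(T_i)\cap EP(f)\neq\emptyset$. Let $\mu$ give positive mass to every index, and choose integers $m(n,i)\ge1$ with*
$$\max\{k_{m(n,i),i},\,k_{m(n,i)+1,i}\}\le1+\frac1n.$$
*Then (3.1), with $S_{n,i}=T_i^{m(n,i)}$, $\Phi(t)=t$, $\Phi_n(t)=(1+1/n)t$ and $r_n\ge a>0$, converges strongly to $\Pi_Fx_0$ almost surely. If $D_n(R)$ is replaced by $Q_{m_n}(R)$, which uses the whole family at each step, the algorithm is deterministic and converges strongly to $\Pi_Fx_0$.*

*Proof.* Inequality (2.1) follows by integrating the individual inequalities, so Theorem 3.1 applies. For the deterministic version, Step 3 of its proof is trivial. Step 4 holds because the sets $Q_m(R)$ are decreasing and weakly sequentially closed. The remaining steps are unchanged. □

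**Remark 3.6** With $x_0=x_1$, Corollary 3.5 yields the limit in [25, Theorems 3.1 and 3.2] by a different algorithm. It needs no uniform convexity, uniform smoothness, asymptotic regularity or boundedness of $F$. Theorem 3.1 also removes the requirement, common to [4, 5, 11, 17, 20, 24, 25], that each mapping satisfy a nonexpansiveness inequality. Since (3.6) implies the corresponding inequality for every negative order, Corollary 3.4 and Theorem 3.3 show that $s>0$ is the exact range of orders for which a unique nearest solution can always be approximated.
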